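# Who Survives Oversmoothing in Attention-Based Graph Neural Networks? A Sharp $\log\log N$ Threshold for Single-Node Takeover

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep attention-based Graph Neural Networks (GNNs) are known to drive all node representations to a common vector. This paper asks which vector that is. Under graph convolution it is the degree-weighted mean of the inputs. Under attention on a complete graph with $N$ nodes, one node needs a score advantage of about $\log N$ to dominate it. We show that on sparse graphs of small diameter an exponentially smaller advantage is enough. For graph attention with identity value weights on a random $k$-regular graph, the share of one node in the limit jumps from $o(1)$ to $1-o(1)$ when its advantage crosses
$$\log\log N+\log\log\log N+\log\frac{k-1}{\log(k-1)}.$$
The same threshold holds, up to an additive constant, on every bounded-degree graph of logarithmic diameter. The effect also arises without a planted node. With i.i.d. Gaussian features on a random regular graph, any fixed nonzero key vector makes the limit concentrate on $N^{o(1)}$ extreme nodes.

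## 1 Introduction

*Oversmoothing* is the convergence of node representations to a common vector as the depth of a GNN grows. It was established for Graph Convolutional Networks (GCNs) by Oono and Suzuki [2]. Wu, Ajorlou, Wu and Jadbabaie [1] established it for attention-based GNNs, including Graph Attention Networks (GATs) [3]. Their key observation is that attention never removes an edge, so products of attention matrices converge to a matrix with identical rows.

That argument leaves the limiting row undetermined. Yet this row records how much each input contributes to what the network retains. For a GCN on a bounded-degree graph, each node contributes $O(1/N)$. Since attention preserves connectivity, one might expect moderate scores to keep every contribution small. We therefore ask:

> *How large a score advantage must one node have for the whole graph to converge to its features?*

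The answer is about $\log\log N$. To see why, consider a node with one neighbor of score $m$ and $g$ neighbors of score $0$. Its new score is
$$\frac{me^m}{e^m+g}\approx m-gme^{-m}.$$
A favored feature is thus copied at almost full strength, one hop per layer. An initial advantage $b$ lasts for about $e^b/(gb)$ layers, and only $O(\log N)$ layers are needed to cross the graph. We make this mechanism rigorous and prove that nothing else produces a takeover earlier.

**The contributions are as follows.**

- We bound the influence of a node from above and below on every connected non-bipartite graph. Both bounds come from one potential function, built from the exponential integral. They determine the takeover threshold up to $O(1)$ on bounded-degree graphs of logarithmic diameter (Theorem 1).
- On random regular graphs we determine the threshold up to $o(1)$, using a barrier constructed from non-backtracking walks (Theorem 2).
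- We show that deep graph attention violates the law of large numbers. With i.i.d. Gaussian inputs, the limiting score is within $O(\log\log N)$ of the largest input score, which has order $\sqrt{\log N}$ (Theorem 3).

These theorems concern networks with identity value weights and a shared attention function. We also prove that nonexpansive weights and activations cannot lower the threshold at leading order (Proposition 1).

## 2 Related Work

**Oversmoothing under attention.** The analysis in [1] has been extended to masked transformers [4], and recent treatments include [7, 8, 9]. These works study whether and how fast the rows of the attention product merge. Suppose the graph has self-loops and diameter $D$, and all attention coefficients on edges are at least $\epsilon$. Their method then shows that each entry of the limiting row is at least $\epsilon^D$, which neither implies nor excludes domination by one node. To our knowledge, the threshold for such domination has not been studied.

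**Which inputs dominate.** The product of attention matrices is known as attention rollout [6]. The closest work to ours is [5], which proves that rollout under a causal mask converges to the first token. There the directed graph selects the winner, regardless of the features. Our graphs are undirected and may be vertex-transitive, so the features select it. On complete graphs, extreme tokens can become leaders in continuous-time self-attention [10], while softmax with bounded scores disperses as $N$ grows [11].

**Consensus and soft maxima.** In the DeGroot model [12], Golub and Jackson [13] showed that a large network averages out independent noise exactly when the largest influence vanishes. Their weights do not depend on the states. The state-dependent average used here is the Boltzmann operator, which Asadi and Littman [14] contrast with log-sum-exp. Consensus protocols based on log-sum-exp [15] approximate the maximum with an error of up to $\log N$ in our units. The reduction of an inequality between means to a two-variable inequality, used in Lemma 2, is classical [16].

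## 3 Problem Setup

### 3.1 Notations

Let $\mathcal G$ be an undirected graph on $N\ge2$ nodes, possibly with self-loops. Write $\mathcal N_i$ for the neighbors of $i$, $\Delta=\max_i|\mathcal N_i|$ for the maximum degree, and $D$ for the diameter. The stationary distribution of the random walk is $\pi_i=|\mathcal N_i|/\sum_j|\mathcal N_j|$.

A walk is *non-backtracking* if no step reverses the preceding one. A *random $k$-regular graph* is uniform among simple $k$-regular graphs on $N$ nodes, and we write $g=k-1$. The abbreviation w.h.p. means with probability tending to one as $N\to\infty$.

### 3.2 Attention-based GNNs

We use the model of [1]:
$$X^{(t+1)}=\sigma\big(P^{(t)}X^{(t)}W^{(t)}\big),\qquad P^{(t)}_{ij}=\frac{\exp e^{(t)}_{ij}}{\sum_{l\in\mathcal N_i}\exp e^{(t)}_{il}}\quad(j\in\mathcal N_i).$$
The other entries of $P^{(t)}$ are zero. The scores are $e^{(t)}_{ij}=\Psi(V_i^{(t)},V_j^{(t)})$, where $V_i^{(t)}$ is row $i$ of $X^{(t)}W^{(t)}\in\mathbb R^{N\times d}$.

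### 3.3 Measure of influence

Under the assumptions below, the rows of $P^{(t)}\cdots P^{(0)}$ approach one another [1, Lemmas 2 and 3]. Their convex hulls are nested, so they have a common limit.

**Definition 1.** The *influence vector* $\nu$ is the probability vector defined by
$$\lim_{t\to\infty}P^{(t)}\cdots P^{(0)}=\mathbf 1\nu^\top.$$
Node $s$ *takes over* along a sequence of graphs if $\nu_s\to1$.

### 3.4 Assumptions

Except in Proposition 1, we assume the following.

- **A1.** $\mathcal G$ is connected and non-bipartite.
- **A2.** $W^{(t)}=I$ for all $t$, and $\sigma$ is the identity on the convex hull of the inputs.
- **A3.** The scores are $e^{(t)}_{ij}=\psi(X_i^{(t)},y_j^{(t)})$, where $\psi$ is continuous and the *key* $y_j^{(t)}\in\mathbb R$ is a fixed affine function of $X_j^{(t)}$.

Assumption **A2** covers linear networks, and ReLU networks with nonnegative inputs. It implies that every node converges to $\sum_j\nu_jX_j^{(0)}$. Writing $y_j=y_j^{(0)}$, every key therefore converges to
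$$y_\infty=\sum_j\nu_jy_j.$$

We fix the scale of the keys as follows. Attention has *slope at most one* if $|\psi(x,y)-\psi(x,y')|\le|y-y'|$. It has *slope at least one* if $\psi(x,y)-\psi(x,y')\ge y-y'$ whenever $y\ge y'$. It has *unit slope* if both hold. These conditions are needed only on the convex hull of the inputs.

For example, take the GAT score $\mathrm{LeakyReLU}(a_1^\top x+a_2^\top x')$ with negative slope $\alpha\in(0,1]$. It has slope at most one for the key $a_2^\top x'$, and slope at least one for the key $\alpha a_2^\top x'$. The first key has unit slope when the argument of LeakyReLU stays nonnegative. If the inputs take only two values, all representations lie on a segment. Then **A3** holds for every continuous $\Psi$, including dot-product attention.

A *spike of height $b>0$ at $s$* is an input with $y_s=b$ and $y_j=0$ for $j\neq s$. The features are otherwise arbitrary. For a spike, $y_\infty=b\nu_s$.

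## 4 Main Results

Section 4.1 compares an attention layer with a scalar mean. Section 4.2 introduces a potential that limits influence, and Section 4.3 uses it to follow a spreading feature. Section 4.4 sharpens the upper bound on regular graphs. The main theorems are in Section 4.5, and Section 4.6 compares them with other aggregation rules. Full proofs are in the appendices.

### 4.1 Attention as a Boltzmann mean

Define
$$M_i^{(t)}=\frac{\sum_{j\in\mathcal N_i}y_j^{(t)}\exp y_j^{(t)}}{\sum_{j\in\mathcal N_i}\exp y_j^{(t)}},\qquad Z_t=\sum_i\pi_i\exp y_i^{(t)}.$$

**Lemma 1.** *If the slope is at most one, then $y_i^{(t+1)}\le M_i^{(t)}$. If the slope is at least one, then $y_i^{(t+1)}\ge M_i^{(t)}$, and $y_\infty\ge\log Z_t$ for every $t$.*

The Boltzmann mean is not monotone: lowering the key of one neighbor can raise it. We therefore work with a sign test. For $m>0$, put $T(y,m)=(y-m)e^y/m$. Then
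$$M_i^{(t)}-m\quad\text{has the same sign as}\quad\sum_{j\in\mathcal N_i}T(y_j^{(t)},m).\tag{1}$$
A neighbor with key zero contributes exactly $-1$ to this sum.

### 4.2 An exponential-integral potential

For $y\ge0$, let
$$H(y)=\int_0^y\frac{e^u-1}{u}\,du,\qquad F(y)=ye^{H(y)}.$$
The function $F$ is an increasing bijection of $[0,\infty)$, and $(\log F)'(y)=e^y/y$. As $y\to\infty$, both $H(y)$ and $\log F(y)$ are asymptotic to $e^y/y$.

**Lemma 2.** *If the slope is at most one and the keys are nonnegative, then $\sum_i\pi_iF(y_i^{(t)})$ is nonincreasing in $t$. In particular,*
$$F(y_\infty)\le\sum_j\pi_jF(y_j).$$

The choice of $F$ comes from the extremal configuration. If a small fraction $\eta$ of the neighbors have key $0$ and the rest have key $y$, their Boltzmann mean is $y-\eta ye^{-y}+O(\eta^2)$. An increasing potential with $F(0)=0$ must therefore satisfy $F'/F\ge e^y/y$ for its value at this mean to be at most its average over the neighbors. Lemma 2 shows that equality suffices.

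### 4.3 Propagation of a favored feature

When the slope is at least one, a favored feature advances one hop per layer. Each hop lowers $\log F$ of its key by at most $\Delta-1$, which gives the following bound.

**Lemma 3.** *Let the slope be at least one, $y_s=b$, and $y_j\le0$ for $j\ne s$. Suppose that $1\le m\le b$ and*
$$\int_m^b\frac{e^u}{u}\,du\ge(\Delta-1)D.$$
*Then at depth $D$, the nodes with key at least $m$ have $\pi$-mass at least $1/2$. Moreover, $\nu_s\ge(m-\log2)/b$.*

### 4.4 A barrier from non-backtracking walks

On a random regular graph, Lemma 2 excludes takeover when $e^b/b$ is below $\log N$ by a constant factor. Lemma 3 gives takeover when it is above $(g/\log g)\log N$ by a constant factor. The next two lemmas close this gap. Let $n_r$ be the largest number of non-backtracking walks of length $r$ with the same start and the same end.

**Lemma 4.** *For $k\ge3$ and $0<\delta<1/2$, there are $\theta,C>0$ with the following property. On every simple $k$-regular graph, for slope at most one, a spike of height $b$, and every $r\ge1$,*
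$$F(y_\infty)^\theta\le C\Big(1+n_r\,F(b)^\theta e^{-\theta(1-\delta)gr}\Big).$$

**Lemma 5.** *Fix $k\ge3$ and $0<\delta<1/2$, and let $r=\lfloor(1-\delta)\log_gN\rfloor$. A random $k$-regular graph satisfies $n_r=O(\log^6N)$ w.h.p.*

### 4.5 Main Theorems

Write $b_N=\log\log N+\log\log\log N$.

**Theorem 1 (Every graph).** *Consider a spike of height $b$ at $s$.*

1. *If the slope is at most one, then $\nu_s\le\pi_se^{H(b)}$.*
2. *If the slope is at least one, $b\ge2$, and $e^b/b\ge2\Delta D$, then $\nu_s\ge1-2/b$.*

*In particular, fix $C,\varepsilon>0$, and suppose that the slope is one and $\Delta D\le C\log N$. Then, for large $N$,*
$$b\le b_N-\varepsilon\ \Longrightarrow\ \nu_s\le N^{e^{-\varepsilon}-1+o(1)},\qquad b\ge b_N+\log(3C)\ \Longrightarrow\ \nu_s\ge1-\frac2b.$$

Depth can thus amplify a node's influence by a factor that is doubly exponential in its score advantage. A single layer amplifies an attention coefficient by at most $e^b$. The two bounds also give a threshold of order $\log\log N$ whenever $\Delta$ and $D$ are polylogarithmic.

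**Theorem 2 (Exact threshold).** *Fix $k\ge3$ and $\varepsilon>0$, and put*
$$b_*=b_N+\log\frac{k-1}{\log(k-1)}.$$
*There is $C=C(k,\varepsilon)$ such that a random $k$-regular graph w.h.p. has the following properties, simultaneously for all nodes $s$ and all spikes at $s$.*

1. *If the slope is at most one and $b\le b_*-\varepsilon$, then $\nu_s\le C/\log\log N$.*
2. *If the slope is at least one and $b\ge b_*+\varepsilon$, then $\nu_s\ge1-C/\log\log N$.*

**Remark 1.** Part 2 of both theorems requires only that the other keys be at most zero. The node $s$ then controls every coordinate of the limit, including coordinates that play no role in the scores.

Random inputs do not have such a gap: the difference between the two largest of $N$ Gaussian keys tends to zero. Nevertheless, the extreme nodes take over together.

**Theorem 3 (Gaussian inputs).** *Let the slope be at least one. Let the inputs be i.i.d., with centered Gaussian keys of fixed variance $\tau^2>0$. Suppose that $\mathcal G$ is either*

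- *vertex-transitive, with $\Delta,D\le(\log N)^{O(1)}$; or*
- *a random $k$-regular graph independent of the inputs, with $k\ge3$ fixed, optionally with a self-loop added at every node.*

*Then w.h.p.*
$$\max_jy_j-O(\log\log N)\le y_\infty\le\max_jy_j.$$
*Consequently $y_\infty=(1+o(1))\tau\sqrt{2\log N}$, and some set of $N^{o(1)}$ nodes has total influence $1-o(1)$.*

**Remark 2.** For standard Gaussian features, Theorem 3 applies to the linear GAT with every fixed $a_1$ and every fixed $a_2\ne0$, however small. The proof uses the fact that the nodes ahead of a spreading feature are still independent of its source. Either those nodes already have large keys, or they dilute the feature very little.

Finally, the scale $\log\log N$ remains necessary without **A2** and **A3**.

**Proposition 1.** *Let $\sigma$ be $1$-Lipschitz and $\|W^{(t)}\|_2\le1$ for $t\ge1$. At each layer, let $\Psi$ be $\beta$-Lipschitz in its second argument on the convex hull of the $V_j^{(t)}$. Suppose that all nodes other than $s$ have the same input. Let $\bar V^{(t)}$ be the trajectory obtained when $s$ also has that input, and put $R=\|V_s^{(0)}-\bar V^{(0)}\|_2$ and $b=\beta R>0$. Then, at every depth,*
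$$\sum_i\pi_i\|V_i^{(t)}-\bar V^{(t)}\|_2^2\le\pi_s\exp(e^b)R^2.$$

On bounded-degree graphs, the right side is $o(R^2)$ whenever $b\le\log\log N-\varepsilon$.

### 4.6 Comparison with the GCN and with full attention

A linear random-walk GCN has $\nu=\pi$. Unit-slope attention on the complete graph with self-loops reaches consensus in one layer, with $\nu_j\propto e^{y_j}$. The table compares these cases with Theorems 2 and 3.

| Aggregation | Spike height needed for takeover | $y_\infty$ for Gaussian keys |
|---|---|---|
| GCN, regular graph | none suffices | $o(1)$ |
| Attention, complete graph | $(1+o(1))\log N$ | $\tau^2+o(1)$ |
| Attention, random regular graph | $b_*+o(1)$ | $(1+o(1))\tau\sqrt{2\log N}$ |

All three models oversmooth. The first retains an average, the second a tilted average, and the third an extreme value.

## 5 Numerical Illustration

The following values are evaluations of our formulas and bounds, not simulations. They give $\nu_s$ for a spike with unit slope and $N=10^9$. The last row uses Theorem 1 with $H(3)<8.26$, and Lemma 3 with $\int_6^7(e^u/u)\,du>75$.

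| Aggregation | $b=3$ | $b=7$ |
|---|---|---|
| GCN, regular graph | $10^{-9}$ | $10^{-9}$ |
| Attention, complete graph | $2.0\times10^{-8}$ | $1.1\times10^{-6}$ |
| Attention, $4$-regular graph with $D\le25$ | $<4\times10^{-6}$ | $>0.75$ |

## 6 Conclusion

Attention preserves the connectivity of a graph, but it can completely change what oversmoothing retains. On sparse graphs of small diameter, a score advantage of about $\log\log N$ lets one node determine the limit, and Gaussian fluctuations are enough to hand it to a vanishing fraction of the nodes. We have not determined the exact additive constant for regular graphs with self-loops. It also remains open how often takeover occurs in trained networks, whose key directions vary between layers.

## Appendix A. Basic Facts about Random Regular Graphs

We use the following results for fixed $k\ge3$.

- **(R1)** A random $k$-regular graph is w.h.p. connected and non-bipartite [17], and its diameter satisfies $g^D=O(N\log N)$ w.h.p. [18].
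- **(R2)** W.h.p., every ball of radius $\lfloor\frac15\log_gN\rfloor$ contains at most one cycle [19, Lemma 2.1].
- **(R3)** The configuration model gives each node $k$ half-edges and pairs them uniformly. The result is simple with probability bounded away from zero. Conditioned on being simple, it is a random $k$-regular graph [17].

## Appendix B. Proof of Lemma 1

Fix $i$ and $t$. Write $z_j=y_j^{(t)}$, $m=y_i^{(t+1)}$ and $u_j=\psi(X_i^{(t)},z_j)-\psi(X_i^{(t)},m)$. The update rule says that
$$\sum_{j\in\mathcal N_i}(z_j-m)e^{u_j}=0.$$

If the slope is at most one, then $u_j\le z_j-m$ when $z_j\ge m$, and $u_j\ge z_j-m$ when $z_j\le m$. In both cases $(z_j-m)e^{u_j}\le(z_j-m)e^{z_j-m}$. Summing gives $m\le M_i^{(t)}$. If the slope is at least one, all these inequalities are reversed.

Convexity of the exponential gives
$$(z-M)e^z\ge e^z-e^M\qquad(z,M\in\mathbb R).\tag{2}$$
Sum (2) over $z=z_j$ with $M=M_i^{(t)}$. The left sides sum to zero, so $\exp M_i^{(t)}\ge|\mathcal N_i|^{-1}\sum_je^{z_j}$. For slope at least one, stationarity of $\pi$ now gives $Z_{t+1}\ge Z_t$. Finally, $Z_t\to e^{y_\infty}$. ∎

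## Appendix C. Proof of Lemma 2

We first show that
$$F(m)\big(1+T(y,m)\big)\le F(y)\qquad(y\ge0,\ m>0).\tag{3}$$
For $y=0$, both sides vanish. For $y>0$, the left side is $h(m)=F(m)(1-e^y+ye^y/m)$. Using $F'(m)=F(m)e^m/m$, we find
$$h'(m)=\frac{F(m)\,y\,e^{m+y}}{m}\left(\frac{1-e^{-m}}m-\frac{1-e^{-y}}y\right).$$
The function $(1-e^{-u})/u=\int_0^1e^{-uv}\,dv$ is decreasing. Hence $h$ is maximized at $m=y$, where it equals $F(y)$. This proves (3).

If $M_i^{(t)}>0$, average (3) over the neighbors of $i$ with $m=M_i^{(t)}$. The $T$ terms cancel by (1). Together with Lemma 1, this gives
$$F(y_i^{(t+1)})\le F(M_i^{(t)})\le\frac1{|\mathcal N_i|}\sum_{j\in\mathcal N_i}F(y_j^{(t)}).$$
The same holds trivially if $M_i^{(t)}=0$. Multiply by $\pi_i$ and sum over $i$. ∎

## Appendix D. Proof of Lemma 3

Let $B_t$ be the set of endpoints of walks of length exactly $t$ from $s$. A node lies in $B_{t+1}$ if and only if it has a neighbor in $B_t$. By induction, $y_j^{(t)}\le0$ for $j\notin B_t$.

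For $0\le t\le D$, define $m_t\in[m,b]$ by $\int_{m_t}^b(e^u/u)\,du=(\Delta-1)t$. We claim that $y_j^{(t)}\ge m_t$ on $B_t$. This holds for $t=0$. Assume it for some $t<D$, and take $v\in B_{t+1}$. Each neighbor $j\in B_t$ satisfies
$$T(y_j^{(t)},m_{t+1})\ge\frac{(m_t-m_{t+1})e^{m_t}}{m_{t+1}}\ge\int_{m_{t+1}}^{m_t}\frac{e^u}{u}\,du=\Delta-1.$$
Since $m_{t+1}\ge1$, the function $(m_{t+1}-y)e^y$ is nondecreasing on $y\le0$. Each neighbor outside $B_t$ therefore contributes at least $-1$. There is at least one neighbor of the first kind and at most $\Delta-1$ of the second. By (1) and Lemma 1, $y_v^{(t+1)}\ge m_{t+1}$, which proves the claim.

A walk can be lengthened by two steps by crossing an edge and returning. Thus $B_{D-1}\cup B_D$ contains every node. All neighbors of nodes in $B_{D-1}$ lie in $B_D$, so counting edges gives $\pi(B_D)\ge\pi(B_{D-1})$. Hence $\pi(B_D)\ge1/2$.

It follows that $Z_D\ge e^m/2$, so $y_\infty\ge m-\log2$ by Lemma 1. Since the other input keys are nonpositive, $y_\infty\le b\nu_s$. ∎

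## Appendix E. Proof of Lemma 4

### E.1 Auxiliary result

Put $\eta=\delta/2$ and
$$\varphi(x)=\max\{(1+\eta)x,\ (1-\eta)x,\ -(1-\eta)\}.$$
This function is convex and nondecreasing, and $\varphi(0)=0$.

**Lemma 6.** *There is $m_0=m_0(k,\delta)\ge2$ such that $T(y,m)\le\varphi(x)$ whenever $m\ge m_0$, $y\ge0$, $x\le g$ and $F(y)\le e^xF(m)$.*

*Proof.* Let $\omega=me^{-m}$, so that $T(y,m)=(y-m)e^{y-m}/\omega$. Choose $m_0\ge2$ so that $e^{g\omega}\le1+\eta$ and $e^{-\omega}\ge1-\eta$ for all $m\ge m_0$.

Suppose first that $y\ge m-\omega$, so that $y\ge1$. Since $e^u/u$ is increasing on $[1,\infty)$,
$$x\ge\int_m^y\frac{e^u}{u}\,du\ge\frac{y-m}{\omega}.$$
If $y\ge m$, this gives $y-m\le g\omega$, and so $T(y,m)\le(1+\eta)x$. If $y<m$, then $T(y,m)\le(1-\eta)(y-m)/\omega\le(1-\eta)x$.

Otherwise $z=m-y$ lies in $[\omega,m]$. The function $ze^{-z}$ is unimodal, so on this interval it is at least $\min\{\omega e^{-\omega},me^{-m}\}=\omega e^{-\omega}$. Thus $T(y,m)\le-(1-\eta)$. ∎

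### E.2 Construction of the barrier

Let $g'=(1-\delta)g\in(1,g)$, and define
$$\xi_\pm=\frac{e^{\theta^2\pm\theta g'}-1}{\theta}.$$
As $\theta\downarrow0$, we have $\xi_\pm\to\pm g'$. Also,
$$\varphi(g')+g\varphi(-g')=g\big[(1+\eta)(1-\delta)-(1-\eta)\big]=-g\delta^2/2<0.$$
We may therefore fix $\theta>0$, depending only on $k$ and $\delta$, such that
$$\xi_-<0<\xi_+\le g,\qquad\varphi(\xi_+)+g\varphi(\xi_-)\le0.\tag{4}$$

Let $\Gamma_v$ be the set of non-backtracking walks from $s$ to $v$ of length less than $r$. It includes the empty walk when $v=s$. Define
$$c_0=F(m_0)^\theta,\qquad c_{t+1}=c_t+n_rF(b)^\theta e^{-\theta^2t-\theta g'(r-1)},$$
$$U_t(v)=c_t+F(b)^\theta e^{-\theta^2t}\sum_{\gamma\in\Gamma_v}e^{-\theta g'|\gamma|}.$$
We prove by induction that
$$F(y_v^{(t)})^\theta\le U_t(v)\quad\text{for all }v.\tag{5}$$
At $t=0$, this follows from the empty walk at $s$ and from $F(0)=0$ elsewhere.

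### E.3 The induction step

Fix $v$, and define $m\ge m_0$ by $F(m)^\theta=U_{t+1}(v)$. For $\gamma\in\Gamma_v$, put
$$q_\gamma=\frac{F(b)^\theta e^{-\theta^2(t+1)-\theta g'|\gamma|}}{U_{t+1}(v)},\qquad\text{so that}\quad\sum_\gamma q_\gamma=1-\frac{c_{t+1}}{U_{t+1}(v)}\le1.$$
For $j\in\mathcal N_v$, let $\xi_{\gamma j}=\xi_+$ if the last step of $\gamma$ comes from $j$, and $\xi_{\gamma j}=\xi_-$ otherwise.

There is a bijection from the non-backtracking walks $s\to v$ to the non-backtracking walks $s\to j$. It deletes the last step if that step comes from $j$, and otherwise appends the step $v\to j$. Each member of $\Gamma_j$ is the image either of a member of $\Gamma_v$ or of a walk of length exactly $r$. There are at most $n_r$ images of the second type, each of length $r-1$. They contribute at most $c_{t+1}-c_t$ to $U_t(j)$. Therefore
$$U_t(j)\le c_{t+1}+U_{t+1}(v)\sum_\gamma q_\gamma(1+\theta\xi_{\gamma j})=U_{t+1}(v)(1+\theta x_j),$$
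where $x_j=\sum_\gamma q_\gamma\xi_{\gamma j}\le g$.

The induction hypothesis and $1+\theta x_j\le e^{\theta x_j}$ give $F(y_j^{(t)})\le e^{x_j}F(m)$. By Lemma 6, convexity and $\varphi(0)=0$,
$$\sum_{j\in\mathcal N_v}T(y_j^{(t)},m)\le\sum_{j\in\mathcal N_v}\varphi(x_j)\le\sum_\gamma q_\gamma\sum_{j\in\mathcal N_v}\varphi(\xi_{\gamma j}).$$
The inner sum equals $\varphi(\xi_+)+g\varphi(\xi_-)$ for a nonempty walk and $k\varphi(\xi_-)$ for the empty walk. Both are nonpositive by (4). By (1) and Lemma 1, $y_v^{(t+1)}\le m$, which proves (5).

Letting $t\to\infty$ in (5) yields
$$F(y_\infty)^\theta\le F(m_0)^\theta+\frac{e^{\theta g'}}{1-e^{-\theta^2}}\,n_rF(b)^\theta e^{-\theta g'r}.\qquad∎$$

## Appendix F. Proof of Lemma 5

Let $K=\lceil3/\delta\rceil$. We first show that w.h.p., for all $s$ and $v$, the non-backtracking walks of length $r$ from $s$ to $v$ are covered by the edges of at most $K$ of them.

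If this fails, we can choose $K+1$ such walks, each using an edge absent from the earlier ones. Each walk after the first increases the cycle rank (edges minus nodes plus one) of the union. Indeed, its new edges would otherwise form pendant trees, and a non-backtracking walk with both endpoints in the earlier union cannot enter such a tree. The union thus has cycle rank at least $K$.

In the configuration model, specify $K+1$ walks by their common start and their successive choices of outgoing half-edge. There are at most $N(kg^{r-1})^{K+1}$ specifications. For each one, reveal the pairing along the walks. At most $n=(K+1)r$ pairs are revealed. The cycle rank is the number of newly revealed pairs that lead to an already visited node, and each pair does so with conditional probability at most $k(n+1)/(kN-2n)$. A union bound gives failure probability at most
$$N(kg^{r-1})^{K+1}\left(\frac{nk(n+1)}{kN-2n}\right)^K\le N^{2-\delta(K+1)+o(1)}=o(1).$$
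By (R3), the covering property holds w.h.p. for the random regular graph.

All the walks from $s$ to $v$ then lie in a set of at most $K(r+1)$ nodes. For large $N$, cut each walk at fixed positions into six pieces of length at most $\lfloor\frac15\log_gN\rfloor$. By (R2), each piece lies in the ball around its starting node, which has at most one cycle. Given its endpoints and length, a piece has at most three possibilities: one using no cycle edge, and one for each direction around the cycle. Hence $n_r\le(3K(r+1))^6$. ∎

## Appendix G. Proofs of Theorems 1 and 2

We use the following consequence of $H(b)\sim\log F(b)\sim e^b/b$. For fixed $x$ and $b=b_N+x$,
$$e^b/b,\quad H(b),\quad\log F(b)\quad\text{all equal}\quad(e^x+o(1))\log N.\tag{6}$$
The functions $H$ and $F$ are increasing, and so is $e^b/b$ for $b\ge1$.

### G.1 Proof of Theorem 1

Since $F(y)\ge y$, Lemma 2 gives
$$b\nu_s=y_\infty\le F(y_\infty)\le\pi_sbe^{H(b)}.$$
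This is part 1. For part 2, note that
$$\int_{b-1}^b\frac{e^u}{u}\,du\ge(1-e^{-1})\frac{e^b}{b}\ge\Delta D,$$
and apply Lemma 3 with $m=b-1$. The final statement follows from (6) and $\pi_s\le\Delta/N$. ∎

### G.2 Proof of Theorem 2

For part 1, choose $\delta\in(0,1/2)$ with $(1-\delta)^2>e^{-\varepsilon}$, and take $r$ as in Lemma 5. If $b\le b_*-\varepsilon$, then (6) gives
$$\log F(b)-(1-\delta)gr\le\big(e^{-\varepsilon}-(1-\delta)^2+o(1)\big)g\log_gN\le-c\log N$$
for some $c>0$. Lemmas 4 and 5 imply that $y_\infty=O(1)$, so $\nu_s=O(1/b)$. This proves the claim for $b\ge\frac12\log\log N$. For smaller $b$, Theorem 1 gives $\nu_s\le N^{-1+o(1)}$.

For part 2, choose a constant $L$ with $(1-e^{-L})e^\varepsilon>1$. By (R1), $D\le(1+o(1))\log_gN$. If $b\ge b_*+\varepsilon$ and $N$ is large, then (6) gives
$$\int_{b-L}^b\frac{e^u}{u}\,du\ge(1-e^{-L})\frac{e^b}{b}\ge gD.$$
Lemma 3 yields $\nu_s\ge1-(L+\log2)/b$.

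The events used in both parts depend only on the graph, so the conclusions hold for all spikes simultaneously. ∎

## Appendix H. Proof of Theorem 3

### H.1 Notations and auxiliary result

Both graph families are regular, so $\pi$ is uniform. Let $S_t(s)$ be the set of nodes at distance $t$ from $s$, and $O_t(s)$ the set at distance greater than $t$. The *parents* of $v\in S_t(s)$ are its neighbors in $S_{t-1}(s)$. To sample a *random geodesic* $(\gamma_0,\dots,\gamma_r)$ from $s$, choose $\gamma_r$ uniformly in $S_r(s)$ and repeatedly move to a uniformly chosen parent.

**Lemma 7.** *For large $N$, and w.h.p. in the random case, there are $Q$ and $r\ge1$ with $\max\{\log N,\Delta,r\}\le Q\le(\log N)^{O(1)}$ such that the following hold with $p=Q^{-10}$.*

1. *Every ball of radius $r-1$ has at most $pN$ nodes.*
2. *$|S_r(s)|\ge pN/Q^2$ for every $s$.*
3. *For a random geodesic from a uniformly random $s$, $\Pr(\gamma_t=u)\le Q/N$ for all $t$ and $u$.*

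*Proof.* In the transitive case, take $Q=\max\{\log N,\Delta,D+1\}$. The smallest ball with more than $pN$ nodes contains a sphere with more than $pN/Q>1$ nodes. Let $r$ be the radius of that sphere. Properties 1 and 2 follow, and each $\gamma_t$ is uniform by symmetry.

In the random case, (R1) gives $g^D\le\Lambda N$ with $\Lambda=O(\log N)$. A ball of radius $t$ has at most $3g^t$ nodes. Take $Q=\log^2N$, and let $r$ be maximal with $3g^r\le pN$. This gives property 1 and $r<D$. At least $N/2$ nodes lie in $O_r(s)$, each within distance $D-r$ of $S_r(s)$. Hence
$$|S_r(s)|\ge\frac{N}{6g^{D-r}}\ge\frac{g^r}{6\Lambda}\ge\frac{pN}{18g\Lambda},$$
which gives property 2. Finally, at most $3g^t\cdot3g^{r-t}$ pairs $(s,\gamma_r)$ are compatible with $\gamma_t=u$, and each has probability at most $6\Lambda/(Ng^r)$. Thus $\Pr(\gamma_t=u)\le54\Lambda/N\le Q/N$. ∎

### H.2 Dilution along geodesics

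Fix a graph satisfying Lemma 7. Choose $m$ with $\Pr(y_j\ge m)=Q/N$, so that $m=(1+o(1))\tau\sqrt{2\log N}$, and put $\bar m=m+1$. Shifting the Gaussian density gives $\Pr(y_j\ge\bar m)\le e^{-m/\tau^2}Q/N$. Therefore, with probability at least $1-e^{-Q}-Qe^{-m/\tau^2}=1-o(1)$,
$$m\le\max_jy_j\le\bar m.\tag{7}$$

Define $f_t(j)=\min\{1,\exp(y_j^{(t)}-\bar m)\}$ and
$$L_s=\mathbb E_\gamma\sum_{t=1}^r\ \sum_{j\in\mathcal N_{\gamma_t}\cap O_{t-1}(s)}\sqrt{f_{t-1}(j)},$$
where the expectation is only over a random geodesic from $s$. We claim that under (7),
$$\mathbb E_\gamma f_r(\gamma_r)\ge f_0(s)-L_s.\tag{8}$$

Under (7), all keys at all depths are at most $\bar m$. Fix $v\in S_t(s)$, with parent set $\mathcal P$. Its other neighbors lie in $O_{t-1}(s)$. Write $z_j=y_j^{(t-1)}$ and $M=M_v^{(t-1)}$. Applying (2) to the parents, and $M\le\bar m$ to the other neighbors, gives
$$0=\sum_{j\in\mathcal N_v}(z_j-M)e^{z_j}\ge\sum_{j\in\mathcal P}(e^{z_j}-e^M)-\sum_{j\in\mathcal N_v\setminus\mathcal P}(\bar m-z_j)e^{z_j}.$$
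Divide by $|\mathcal P|e^{\bar m}$. Using $y_v^{(t)}\ge M$, $|\mathcal P|\ge1$, and $f\log(1/f)\le\sqrt f$ on $(0,1]$, we obtain
$$f_t(v)\ge\frac1{|\mathcal P|}\sum_{j\in\mathcal P}f_{t-1}(j)-\sum_{j\in\mathcal N_v\setminus\mathcal P}\sqrt{f_{t-1}(j)}.$$
Iterating along the random geodesic proves (8).

### H.3 Extreme nodes are rarely obstructed

Call $s$ *obstructed* if
$$L_s\ge\tfrac14\qquad\text{and}\qquad\sum_{j\in O_t(s)}f_t(j)\le pN\quad\text{for all }0\le t<r.$$
A representation at depth $t$ depends only on the inputs within distance $t$. The event that $s$ is obstructed is therefore independent of $X_s^{(0)}$.

If any node is obstructed, property 1 gives $\sum_jf_t(j)\le2pN$ for all $t<r$. Property 3 and the Cauchy–Schwarz inequality then give
$$\frac1N\sum_sL_s\le\sum_{t=0}^{r-1}\frac{Q\Delta}{N}\sum_j\sqrt{f_t(j)}\le Q^3\sqrt{2p}=\frac{\sqrt2}{Q^2}.$$
Thus, for every input, at most $6N/Q^2$ nodes are obstructed. By independence,
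$$\Pr(\text{some obstructed }s\text{ has }y_s\ge m)\le\frac QN\sum_s\Pr(s\text{ is obstructed})\le\frac6Q=o(1).$$

### H.4 Completion of the proof

W.h.p., (7) holds and some node $s$ with $y_s\ge m$ is not obstructed. There are two cases.

- If $\sum_{j\in O_t(s)}f_t(j)>pN$ for some $t<r$, then $Z_t\ge pe^{\bar m}$.
- Otherwise $L_s<1/4$. Then (8) gives $\mathbb E_\gamma f_r(\gamma_r)\ge e^{-1}-1/4>1/10$, and property 2 gives $Z_r\ge pe^{\bar m}/(10Q^2)$.

In both cases, Lemma 1 yields
$$y_\infty\ge\bar m-12\log Q-\log10\ge\max_jy_j-O(\log\log N).$$
The upper bound holds because $y_\infty$ is a convex combination of the input keys.

Finally, let $S=\{j:y_j\ge m-(\log N)^{1/4}\}$. The Gaussian tail bound gives $\mathbb E|S|\le N^{o(1)}$, so $|S|\le N^{o(1)}$ w.h.p. by Markov's inequality. Since $\sum_j\nu_j(\max_iy_i-y_j)=O(\log\log N)$, the nodes outside $S$ have total influence $O\big(\log\log N/(\log N)^{1/4}\big)=o(1)$. ∎

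## Appendix I. Proof of Proposition 1

The proof uses an exponential change of variables in the spirit of the Cole–Hopf transform. Averaging does not increase the Euclidean diameter of the rows, and the maps $v\mapsto\sigma(v)W^{(t+1)}$ are nonexpansive. Hence the rows $V_j^{(t)}$ have diameter at most $R$ for all $t$. Put
$$K=\frac{e^b-1-b}{R^2},\qquad\rho_j^{(t)}=\|V_j^{(t)}-\bar V^{(t)}\|_2^2.$$

Fix $i$ and $t$, and let $v=\sum_jP_{ij}^{(t)}V_j^{(t)}$. For $j\in\mathcal N_i$, define
$$w_j=\rho_j^{(t)}-\|v-\bar V^{(t)}\|_2^2,\qquad\ell_j=\|V_j^{(t)}-v\|_2,\qquad u_j=\Psi(V_i^{(t)},V_j^{(t)})-\Psi(V_i^{(t)},v).$$
Since $P_{ij}^{(t)}\propto e^{u_j}$, the variance decomposition gives $\sum_je^{u_j}(w_j-\ell_j^2)=0$.

We have $|u_j|\le\beta\ell_j\le b$, and $(e^x-1-x)/x^2$ is increasing on $x>0$. Therefore $K\ell_j^2\ge e^{|u_j|}-1-|u_j|\ge e^{-u_j}-1+u_j$. It follows that
$$Ke^{u_j}(w_j-\ell_j^2)\le e^{u_j}(1+Kw_j-u_j)-1\le e^{Kw_j}-1.$$
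Summing over $j$ shows that the average of $e^{Kw_j}$ is at least one. Since $\rho_i^{(t+1)}\le\|v-\bar V^{(t)}\|_2^2$, we get
$$\exp\big(K\rho_i^{(t+1)}\big)\le\frac1{|\mathcal N_i|}\sum_{j\in\mathcal N_i}\exp\big(K\rho_j^{(t)}\big).$$
By stationarity of $\pi$,
$$K\sum_i\pi_i\rho_i^{(t)}\le\sum_i\pi_i\big(e^{K\rho_i^{(t)}}-1\big)\le\pi_s\big(e^{KR^2}-1\big)\le\pi_sKR^2\exp(e^b).$$
Dividing by $K$ completes the proof. ∎
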